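# Sampling Length-Weighted Max Flows is Hard for Arbitrarily Strong Length Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic pollution can be spread over a city by switching between randomly chosen max flows. A recent proposal draws a collection $x$ of routes forming a max flow with probability proportional to $\lambda^{|x|}$, where $|x|$ is its total length. We show that no choice of the length penalty makes this tractable in general. For every fixed rational $\lambda\in(0,1)$, there is no polynomial-time approximate sampler unless NP = RP. This holds on planar networks with unit-length roads, $O(1/\lambda)$ lanes per road, and degree at most three away from the source and destination. It also holds with single-lane roads and degree $O(1/\lambda)$ away from those two junctions. Under the randomized Exponential Time Hypothesis, sampling on such networks with $n$ junctions needs time $2^{\sqrt n/\mathrm{polylog}\,n}$, which is optimal up to the polylogarithmic factor. The proof builds a road on which vehicles are almost always added and removed in pairs.

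## 1 Introduction

A city that always routes its traffic along the same max flow always pollutes the same streets. Suriyanarayanan, Paruchuri, and Varma (2023) address this by rotating among several max flows, produced by a *Markov chain* $M_{\text{flow}}$ on a planar road network. A state of the chain is a collection $x$ of routes that together carry a max flow. Its stationary probability is proportional to $\lambda^{|x|}$, where $|x|$ is the total length of the routes. The parameter $\lambda<1$ keeps journeys short.

Those authors note that their chain does not mix rapidly, so their traffic policy draws samples before it has mixed. One could hope to obtain a guarantee by using a better algorithm, perhaps with a smaller $\lambda$. Two facts support this hope. The classical hardness proofs for sampling paths stop working when $\lambda$ is small compared with the degrees. Moreover, integer flows, counted as vectors of edge values, can now be approximately counted in polynomial time (Chen and Liu 2026).

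We show that neither a better algorithm nor a smaller fixed $\lambda$ is enough. The obstacle comes from routes that meet. When many vehicles pass the ends of a short single-lane road, there are many ways to choose which one uses it and how it continues. This number can outweigh any fixed length penalty.

**Our Contributions.**

1. For each rational $\lambda\in(0,1)$, we construct a planar road whose weight is not log-concave in the number of vehicles it carries. Copies of it in series force vehicles to move in pairs (see Section 4).
2. We prove that approximate sampling is intractable, unless NP = RP, whenever $\lambda\Delta C\ge85$. Here the network is planar with unit lengths, $C$ bounds the number of lanes, and $\Delta\ge 3$ bounds the degrees of junctions other than the source and destination (see Theorem 1).
3. For these networks and fixed parameters, we determine the optimal running time up to a polylogarithmic factor in the exponent, assuming the randomized Exponential Time Hypothesis. It lies between $2^{\sqrt n/\mathrm{polylog}\,n}$ and $2^{O(\sqrt n\log n)}$. The same hypothesis excludes time $g(mf)\,n^{o(mf)}$, where $mf$ is the max flow value (see Section 6).

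## 2 Related Works

**Markov chains for paths and flows.** Montanari and Penna (2015) introduced face rerouting for a single path and showed that it can mix slowly. The chain $M_{\text{flow}}$ extends it to max flows. Ito et al. (2022) study when vertex-disjoint paths in a planar graph can be rerouted one at a time. These works concern particular moves, whereas our lower bounds apply to all algorithms.

**Hardness of sampling paths and cycles.** The closest earlier lower bounds are those of Jerrum, Valiant, and Vazirani (1986) for directed cycles, and of Najt, DeFord, and Solomon (2019) for cycles and connected partitions in planar graphs. They insert gadgets whose traversals have total weight above one, so that the longest cycles dominate.

Such gadgets do not exist when $\lambda$ is small. In a graph of maximum degree three, the paths between two vertices have total weight at most $\sum_{j\ge1}(3\lambda)^j$, which is below one for $\lambda<1/6$. In a simple planar graph of maximum degree $\Delta$, the 3 can be replaced by the spectral radius, which is at most $\sqrt{8\Delta}+8$ (Dvořák and Mohar 2010). For $\Delta=O(1/\lambda)$ the total is then $O(\sqrt\lambda)$. Our theorem covers both regimes.

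**Counting integer flows.** Chen and Liu (2026, Corollary C.22) give a fully polynomial randomized approximation scheme for integer flows with log-concave arc weights; see also OpenAI (2026). There a vector of arc values is counted once. The states of $M_{\text{flow}}$ are collections of routes, so a vector is counted once for each of its decompositions. Our lower bounds concern this second distribution only.

**Ideas used in the reduction.** Our basic block has the shape of the network of Braess (1968). Amplifying a small bias by repeated composition is standard; see, for example, Cai, Liu, and Lu (2019). Grids of crossing demands of different sizes occur in hardness proofs for unsplittable flow (Shepherd and Vetta 2015). There indivisibility is part of the problem, whereas we have to create it. Marx (2007) uses short PCPs for lower bounds on planar problems. Goldberg, Jerrum, and McQuillan (2015) prove planar inapproximability for the hard-core model at a large fixed activity.

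## 3 Sampling Integer Max Flows

### 3.1 The Target Distribution

A *road network* is a simple undirected planar graph with $n$ junctions, including a source $s$ and a destination $t$. Each road has length one and a positive integer capacity, its number of *lanes*. A *route* is a simple $s$–$t$ path. Let $mf$ be the max flow value. A *state* is a list $x$ of $mf$ routes such that no road lies on more routes than it has lanes. With $\Omega$ the set of states, the target distribution is

$$\pi(x)=\frac{\lambda^{|x|}}{Z},\qquad Z=\sum_{x'\in\Omega}\lambda^{|x'|}.$$

One may prefer to forget the order of the routes, or to forbid two routes from using a road in opposite directions. Our lower bounds hold with either change or both.

Let $\mathcal N(\Delta,C)$ be the class of networks with at most $C$ lanes per road in which every junction other than $s,t$ has degree at most $\Delta$. As with the virtual source and destination of Suriyanarayanan et al., the degrees of $s$ and $t$ are unrestricted.

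*Remark.* Contrary to the irreducibility proposition of Suriyanarayanan et al., $M_{\text{flow}}$ need not converge to $\pi$. Take a cycle $v_1v_2v_3v_4$, join $s$ to $v_1,v_3$ inside it, and join $t$ to $v_2,v_4$ outside it. With single-lane roads, the only max flows are $\{sv_1v_2t,\,sv_3v_4t\}$ and $\{sv_1v_4t,\,sv_3v_2t\}$. They share no route, so a chain that changes one route per step cannot move between them. This is an instance of the topological obstruction of Ito et al. (2022). Our results do not rely on it.

### 3.2 Limits on Sampling

A *sampler* for a class is a randomized algorithm whose output, on every network in the class, is within total variation distance $1-1/n$ of $\pi$. The *randomized Exponential Time Hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. By sparsification, it also excludes time $2^{o(N)}$ for formulas with $N$ clauses (Impagliazzo, Paturi, and Zane 2001).

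**Theorem 1.** *Fix a rational $\lambda\in(0,1)$ and integers $\Delta\ge3$, $C\ge1$ with*

$$\lfloor\Delta/3\rfloor\, C\ \ge\ 4\lceil3/\lambda\rceil+1. \tag{1}$$

*The following hold for $\mathcal N(\Delta,C)$.*

*(a) There is no polynomial-time sampler unless NP = RP. For every $\delta>0$, it is NP-hard to approximate $Z$ within a factor $2^{n^{1-\delta}}$.*

*(b) Under rETH, no sampler runs in time $O(2^{\sqrt n/\log^{\gamma}n})$, where $\gamma$ is an absolute constant.*

*(c) Under rETH, no sampler runs in time $g(mf)\,n^{o(mf)}$ for any computable function $g$.*

Condition (1) holds whenever $\lambda\Delta C\ge85$, because $\lfloor\Delta/3\rfloor\ge\Delta/5$ and the right side is at most $17/\lambda$. Taking $\Delta=3$ or $C=1$ gives the two cases in the abstract.

From a sample, our reductions read only the number of vehicles on each road in each direction. Hence even these traffic counts are hard to sample. Part (b) is nearly tight.

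**Proposition 2.** *For fixed rational $\lambda>0$ and fixed $\Delta,C$, one can sample exactly from $\pi$ on $\mathcal N(\Delta,C)$ in expected time $2^{O(\sqrt n\log n)}$.*

*Proof.* This is dynamic programming over planar separators; see the appendix. ∎

From now on fix $\lambda,\Delta,C$ satisfying (1), and set

$$c=\lceil3/\lambda\rceil,\qquad K=4c+1,\qquad \ell=2K+1 .$$

Implicit constants may depend on $\lambda,\Delta,C$. We write $(k)_j=k(k-1)\cdots(k-j+1)$.

## 4 Pairing Vehicles using Braess Networks

### 4.1 Links and Bundles

A *link* is a network with two terminals, its *tail* and *head*, on the outer face. A *passage* is a simple path between the terminals. The *profile* $Z_e(j)$ of a link $e$ is the sum of $\lambda^{\text{total length}}$ over ordered $j$-tuples of passages that jointly respect the capacities. Profiles multiply when links are joined in series.

In all our links, every passage contains a single-lane road. The passages in a feasible tuple are therefore distinct, and the feasible *sets* of $j$ passages have total weight $Z_e(j)/j!$.

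**Definition (Bundle).** Let $1\le k\le K$ and $L\ge\ell$. Using (1), split $k$ into at most $\lfloor\Delta/3\rfloor$ positive parts, each at most $C$. For each part $r$, take two paths $p_0\cdots p_r$ and $q_0\cdots q_r$ of $r$-lane roads, where $p_0$ is the tail and $q_0$ is the head. For $1\le i\le r$, join $p_i$ to $q_i$ by a single-lane path of length $L-2i$. These ladders, which share only their terminals, form a *$(k,L)$-bundle*.

A passage that first crosses a ladder from $p_i$ to $q_i$ must finish along $q_i\cdots q_0$. Indeed, it has already visited $p_0,\dots,p_i$, and $\{p_i,q_i\}$ separates the rest of the ladder from the head. So a bundle has exactly $k$ passages, each of length $L$. Each can be used once, and all can be used together. The profile is

$$(k)_j\,\lambda^{jL}.$$

Inner junctions of a bundle have degree at most three, and its terminals have degree at most $\lfloor\Delta/3\rfloor$. Thus three bundles may meet at a junction.

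### 4.2 A Road that Skips a Load

**Definition (Block).** A *connector* is a $(2c+1,\ell)$-bundle. A *block* is a connector followed in series by a diamond with tail $a$, head $b$ and middle junctions $u,v$. The diamond consists of:

- two *short arms* $av$ and $ub$, each a $(c,\ell)$-bundle;
- two *long arms* $au$ and $vb$, each a $(c+1,L)$-bundle;
- a *bridge* $uv$, which is one single-lane road.

Let $Q$ be the profile of a block. The next lemma says that, after rescaling, $Q$ has two equal peaks with a dip between them.

**Lemma 3.** *There are constants $L\ge\ell$, $\eta>1$, $M>0$ and $\theta\in(0,1)$ such that*

$$Q(j)\eta^j=M\ \text{ for } j\in\{2c-1,\,2c+1\},\qquad Q(j)\eta^j\le\theta M\ \text{ for all other } j.$$

*Proof.* Put $\tau=\lambda^L$. Each $Q(j)$ is a polynomial in $\tau$ whose nonnegative coefficients do not depend on $L$. The exponent of $\tau$ counts uses of long arms.

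A passage through the diamond has type $avub$, $avb$, $aub$ or $auvb$. These types use $0,1,1,2$ long arms and $2,1,1,0$ short arms, respectively. At most one passage uses the bridge, and each short arm can be used $c$ times. Hence $Q(0)=1$, $Q(j)=0$ for $j>2c+1$, and as $\tau\to0$,

$$Q(j)=\Theta(\tau^{j-1})\ \ (1\le j\le2c-1),\qquad Q(2c)=\Theta(\tau^{2c}),\qquad Q(2c+1)=\Theta(\tau^{2c+2}).$$

Define $\eta=\sqrt{Q(2c-1)/Q(2c+1)}=\Theta(\tau^{-2})$. Let $M=\Theta(\tau^{-2c})$ be the common value of $Q(j)\eta^j$ at $j=2c\pm1$. For $j\le2c-2$ we have $Q(j)\eta^j=O(\tau^{-j-1})=O(\tau M)$.

It remains to treat $j=2c$. For $j=2c-1,2c,2c+1$, the sets of passages through the diamond with the least exponent of $\tau$ fill both short arms. They are as follows.

| $j$ | Types | Number of sets | Bridge factor |
|---|---|---|---|
| $2c-1$ | one $avub$, and $c-1$ each of $avb$, $aub$ | $c^2\,((c+1)!/2)^2$ | $\lambda$ |
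| $2c$ | $c$ each of $avb$, $aub$ | $((c+1)!)^2$ | $1$ |
| $2c+1$ | one $auvb$, and $c$ each of $avb$, $aub$ | $((c+1)!)^2$ | $\lambda$ |

Ordering the passages contributes a factor $j!$, and the connector contributes $(2c+1)_j\lambda^{j\ell}$. Therefore

$$\lim_{\tau\to0}\frac{Q(2c-1)\,Q(2c+1)}{Q(2c)^2}=\frac{\lambda^2c^2}{4}\cdot\frac{2c+1}{2c}\cdot\frac12>\frac98 .$$

Since $Q(2c)\eta^{2c}/M=Q(2c)/\sqrt{Q(2c-1)Q(2c+1)}$, any sufficiently large $L$ works. ∎

Fix these constants, increasing $\theta<1$ if necessary so that $\theta\ge\max(\eta^{-2},\lambda^2)$.

**Definition (Pair road).** A *pair road* consists of $R$ blocks in series, followed by one more connector. Its profile is

$$P(j)=Q(j)^R\,(2c+1)_j\,\lambda^{j\ell}.$$

To see its effect, send $4c$ vehicles through two identical pair roads in parallel. By Lemma 3, the even split has probability $O(\theta^{2R})$. Otherwise each road carries $2c-1$ vehicles, and the remaining two travel together.

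### 4.3 A Crossing without Interaction

Suppose a road with $2c-1+2\beta$ vehicles merges with one carrying $\alpha$ vehicles, where $\alpha,\beta\in\{0,1\}$. The total determines both bits, so the roads can separate again without losing information. We will use quadratically many such crossings, and we need their weights to factor exactly.

Let the shared stretch be a $(K,\ell)$-bundle carrying $d$ vehicles. Its sets of passages have weight $(K)_d\lambda^{d\ell}/d!$, and there are $d!$ ways to continue them at each end. Its total contribution is

$$T(d)=d!\,(K)_d\,\lambda^{d\ell}.$$

**Lemma 4.** *There are rational constants $A,B>0$ such that $T(2c-1+\alpha+2\beta)=T(2c-1)A^\alpha B^\beta$ for all $\alpha,\beta\in\{0,1\}$.*

*Proof.* We have $T(d+1)/T(d)=(d+1)(4c+1-d)\lambda^\ell$. This takes the same value $A=2c(2c+2)\lambda^\ell$ at $d=2c-1$ and at $d=2c+1$. Set $B=T(2c+1)/T(2c-1)$. ∎

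## 5 Construction Details

A *table* has rows $1,\dots,2p$, arranged in *pairs* $\{2i-1,2i\}$, and columns $1,\dots,q$, divided into $k$ *groups* of consecutive columns. Here $p,q\ge1$. A set $X$ of its cells is *forbidden*. Its size is $S=2p+q+|X|$.

A *solution* selects one row from each pair and one column from each group, so that no selected row meets a selected column in a forbidden cell. We turn a table into a network in which single vehicles select columns and pairs of vehicles select rows.

### 5.1 Layout of the Network

The network is made of links joined at $s$, at $t$, and at junctions called *hubs*. Each cell $(i,j)$ has two hubs, an *entry* and an *exit*. Links to the cell end at its entry, and links from it start at its exit. There is also one *border hub* at each position $(i,0)$ and $(i,q+1)$ for $1\le i\le2p$, and at each position $(0,j)$ and $(2p+1,j)$ for $1\le j\le q$. The lengths $h,H$ below are set in Section 5.2.

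| Kind | Tail → head | Link |
|---|---|---|
| crossing | entry → exit of a cell not in $X$ | $(K,\ell)$-bundle |
| crossing | entry → exit of a cell in $X$ | $(2c+1,\ell)$-bundle |
| horizontal | $(i,j)\to(i,j+1)$, for $1\le i\le2p$, $0\le j\le q$ | pair road |
| vertical | $(i,j)\to(i+1,j)$, for $0\le i\le2p$, $1\le j\le q$ | single-lane path of length $H$ |
| side | $(i,j)\to(i,j+1)$, for $i\in\{0,2p+1\}$ and $j,j+1$ in one group | single-lane path of length $h$ |
| side | $(2i-1,j)\to(2i,j)$, for $1\le i\le p$, $j\in\{0,q+1\}$ | $(2c+1,H)$-bundle |
| feeder | $s\to(0,j)$ and $(2p+1,j')\to t$, for each group $\{j,\dots,j'\}$ | one single-lane road |
| feeder | $s\to(2i-1,0)$ and $(2i,q+1)\to t$, for $1\le i\le p$ | $(4c,\ell)$-bundle |

This is the *parallel layout*. In the *spiral layout*, for each $i<p$, we replace the feeders $(2i,q+1)\to t$ and $s\to(2i+1,0)$ by one *return link* $(2i,q+1)\to(2i+1,0)$. It is also a $(4c,\ell)$-bundle.

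The feeders at $s$ have total capacity $F$, as do those at $t$. Here $F=k+4cp$ in the parallel layout and $F=k+4c$ in the spiral layout.

Both layouts are planar. Draw the grid with row 0 at the bottom and column 0 at the left, with $s$ at the lower left and $t$ at the upper right. Draw the return links as nested curves passing below $s$. At most three links meet at each hub, and at most three bundles or roads meet at each junction inside a pair road. So the network lies in $\mathcal N(\Delta,C)$.

The links, directed from tail to head, form an acyclic graph. To see this, order the hubs lexicographically by position, with each entry before its exit.

### 5.2 Parameters for the Network

The number $R$ of blocks per pair road is free, and we assume it exceeds a suitable constant. Define $y>0$ by

$$B\,\frac{P(2c+1)}{(2c+1)!}\,y^2=\frac{P(2c-1)}{(2c-1)!}. \tag{2}$$

Then $y^2$ is rational and $y=\Theta(\eta^R)$. Let $h$ be the least integer with $\lambda^hy\le1$, so that $h=\Theta(R)$ and $\lambda^hy>\lambda$.

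Set $H=R$ in the parallel layout and $H=(q+1)h+2R$ in the spiral layout. Put $w=\lambda^{-H}/A$. The two layouts have $n=O(S^2R)$ and $n=O(S^3R)$ junctions, respectively. Both can be built in time polynomial in $S$ and $R$.

### 5.3 Analysis of the Distribution

Suppose $mf=F$. Then every state fills every feeder. The routes of a state are distinct, so forgetting their order merely divides $Z$ by $F!$.

Roads are undirected, so a route may traverse a link backward. The *load* of a link $e$ is the pair $f_e=(f_e^+,f_e^-)$ counting its forward and backward traversals. A *fault* is one of the following:

- a horizontal link whose load is not $(2c-1,0)$ or $(2c+1,0)$;
- a vertical link whose load is not $(0,0)$ or $(1,0)$;
- a return link whose load is not $(4c,0)$.

A cell is *clean* if none of its four horizontal and vertical links is a fault. Each fault makes at most two cells unclean. A group is *intact* if all cells in its columns are clean. A pair is *intact* if all cells in its rows are clean and the return link entering it, if any, is not a fault.

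**Lemma 5.** *Suppose $mf=F$, and consider any state.*

*(i) Suppose the links entering a clean cell carry $2c-1+2\beta$ and $\alpha$ vehicles. Then so do the corresponding links leaving it, and its crossing has load $(2c-1+\alpha+2\beta,0)$.*

*(ii) In an intact pair, exactly one row carries $2c+1$ vehicles throughout. In an intact group, exactly one column carries a vehicle throughout. Such a row and column do not meet in a forbidden cell.*

*In particular, a state without faults gives a solution of the table.*

*Proof.* A route going backward through the crossing would have to leave the entry backward along a horizontal or vertical link. That link would be a fault. So all traffic at a clean cell goes forward. Part (i) follows from conservation of flow, since $\alpha+2\beta$ determines $\alpha$ and $\beta$.

By (i), loads are constant along the rows of an intact pair and the columns of an intact group. By conservation at the border hubs, the two row loads sum to $4c$ and the column loads sum to $1$. Where the selected row and column meet, the crossing carries $2c+2$ vehicles. This exceeds the capacity of a forbidden cell. ∎

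We now show that faults are expensive.

**Lemma 6.** *There is a constant $\kappa>1$ with the following property. For either layout and any $R\ge\kappa\log S$, there is a number $\Lambda>0$, whose square is rational and computable in time polynomial in $S$ and $R$, such that:*

*(i) If the table has a solution, then $mf=F$ and $Z\ge\Lambda\kappa^{-S}$.*

*(ii) If $mf=F$, then for every $m\ge1$ the states with at least $m$ faults have total weight at most $\Lambda\kappa^S\theta^{Rm/2}$.*

*Proof.* **A product formula.** Let $f$ be a vector of loads that respects link capacities, fills the feeders in the forward direction, and conserves flow. Let $d_v$ be the number of traversals arriving at hub $v$. Let $W(f)$ be the total weight of the feasible lists of $F$ routes with loads $f$.

Such a list is determined by three kinds of data: the sets of forward and backward passages in each link, a bijection between arrivals and departures at each hub, and the order of the routes. Hence

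$$W(f)\le F!\,\prod_{v}d_v!\ \prod_e\frac{Z_e(f_e^++f_e^-)}{f_e^+!\,f_e^-!}. \tag{3}$$

If all $f_e^-$ vanish, equality holds. The directed links are acyclic, so every choice of the data gives simple routes.

In that case no road is used in both directions, because the only roads that forward passages can cross either way are the single-lane bridges. Thus forbidding opposite traversals affects neither (3) nor its equality case.

**Rescaling.** Give each hub at position $(i,j)$ the value $\Phi=w^iy^j$. For a link $e$ other than a feeder, put $\rho_e=\Phi(\text{head})/\Phi(\text{tail})$. The net inflow to each hub along such links is fixed by the feeders. So $\prod_e\rho_e^{f_e^+-f_e^-}$ does not depend on $f$.

Multiply the factor of each such link in (3) by $\rho_e^{f_e^+-f_e^-}$. Divide each horizontal factor by its value at $(2c-1,0)$, and each return factor by its value at $(4c,0)$. For each cell, combine the factors of its two hubs and its crossing, and divide by $T(2c-1)$.

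The right side of (3) now equals $\Lambda$ times the product of the rescaled factors, where $\Lambda$ does not depend on $f$ and includes $F!$ and the feeder factors. It is an explicit product of rationals and integer powers of $y$, so $\Lambda^2$ is computable as claimed. The rescaled factors satisfy the following bounds.

- *Horizontal links.* At load $(2c-1+2\beta,0)$ the factor is exactly $B^{-\beta}$, by (2). In general, with $j=f_e^++f_e^-$, it is $O(1)\cdot\big(Q(j)\eta^{j}\eta^{-2f_e^-}/M\big)^R$. For a fault this is $O(\theta^R)$, by Lemma 3 and $\eta^{-2}\le\theta$.
- *Vertical links.* At load $(\alpha,0)$ the factor is exactly $A^{-\alpha}$. At the only faulty load, $(0,1)$, it is $A\lambda^{2H}=O(\theta^R)$.
- *Return links.* Here $\rho_e=w/y^{q+1}\ge\lambda^{-2R}/A\ge1$. The factor is $1$ at load $(4c,0)$. Any other load has net flow at most $4c-1$, so its factor is $O(1/\rho_e)=O(\theta^R)$.
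- *Side links.* At the top and bottom, the factor is $1$, $\lambda^hy$ or $\lambda^h/y$. At the left and right, it is $\Theta(\lambda^{2Hf_e^-})$. In each case it is $O(1)$, and it is $\Theta(1)$ if $f_e^-=0$.
- *Cells and border hubs.* These factors lie in a fixed finite set of positive numbers. For a clean cell outside $X$, the factor is exactly $A^\alpha B^\beta$, by Lemmas 4 and 5(i).

Consequently, a clean cell outside $X$ and its two incoming links together contribute exactly $1$. If $f$ has $m$ faults, only $O(S+m)$ other factors remain, and these include all the faults. For a constant $\kappa_1$ we obtain

$$W(f)\le\Lambda\,\kappa_1^{S+m}\,\theta^{Rm}. \tag{4}$$

**Proof of (i).** Given a solution, put $2c+1$ vehicles on each selected row and $2c-1$ on every other row. Put one vehicle on each selected column and none on the others. Fill the feeders and return links, and load the crossings and side links by conservation.

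All these loads are forward and within capacity, and there are no faults. Equality holds in (3), and the $O(S)$ factors that do not cancel are each $\Theta(1)$. So $W(f)\ge\Lambda\kappa^{-S}$ for large enough $\kappa$. In particular $mf=F$.

**Proof of (ii).** We count the load vectors of states with exactly $m$ faults. There are $(O(S^2))^m$ choices for the set of faults. Given this set, specify the loads on the side links, the return links, the first link of each row and column, and the five links at each unclean cell. These are $O(S+m)$ links, each with $O(1)$ possible loads. Lemma 5(i) determines the other loads, cell by cell in lexicographic order.

By (4), these states have total weight at most $\Lambda\kappa_2^S(\kappa_2S^2\theta^R)^m$ for a constant $\kappa_2$. If $\kappa$ is large enough, then $R\ge\kappa\log S$ gives $\kappa_2S^2\theta^R\le\theta^{R/2}\le1/2$. Summing the geometric series proves (ii). ∎

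**Corollary 7.** *For $m\ge1$ one can choose $R=O(\log S+S/m)$ so that the following holds in either layout. If the table has a solution and $S$ is sufficiently large, then with probability at least $1/2$, one of $2n$ independent runs of a sampler returns a state with fewer than $m$ faults.*

*Proof.* By Lemma 6, the $\pi$-probability of at least $m$ faults is at most $\kappa^{2S}\theta^{Rm/2}$. Choose $R\ge\kappa\log S$ to make this at most $2^{-S}$. Since $n$ is polynomial in $S$, each run succeeds with probability at least $1/n-2^{-S}\ge1/(2n)$. ∎

## 6 Results

We now prove Theorem 1. Each reduction first computes $mf$ and rejects if $mf<F$, which is correct by Lemma 6(i). Instances of bounded size are solved directly.

We encode a 3-CNF formula as a table. Each variable that occurs gets a pair of rows, one for each truth value. Each clause gets a group with one column for each of its literals. In the column of a literal, we forbid the cell in the row that makes that literal false. The table has a solution exactly when the formula is satisfiable, and $S$ is linear in the number of clauses.

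**Polynomial time: part (a).** Use the parallel layout and Corollary 7 with $m=1$. Then $n=O(S^3)$. By Lemma 5, a state without faults gives a satisfying assignment, which we check before accepting. A polynomial-time sampler would therefore put 3-SAT in RP.

For the claim about $Z$, take $R=S^r$, where $r\ge2$ is a fixed integer with $r/(r+2)>1-\delta$. If the formula is satisfiable, then $Z\ge\Lambda\kappa^{-S}$. Otherwise every state has a fault, so $Z\le\Lambda\kappa^S\theta^{R/2}$. The ratio of these bounds is $2^{\Omega(R)}$. As $n=O(S^{r+2})$, this ratio eventually exceeds $2^{2n^{1-\delta}}$. An approximation within $2^{n^{1-\delta}}$ therefore decides satisfiability.

**Dependence on the size of the map: part (b).** We use the quasi-linear PCP theorem of Dinur (2007), followed by the linear-size reduction to bounded occurrences of Papadimitriou and Yannakakis (1991). Together they give the following statement.

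> There are absolute constants $\varepsilon>0$, $\omega$ and $\gamma_0$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N'=O(N\log^{\gamma_0}N)$ clauses. Every variable of the output occurs in at most $\omega$ clauses. If the input is satisfiable, so is the output. Otherwise every assignment violates more than $\varepsilon N'$ clauses of the output.

Encode the output formula using the parallel layout. Apply Corollary 7 with $m=\lceil\varepsilon N'/(2\omega+2)\rceil$. Since $m=\Omega(S)$, we have $R=O(\log S)$, and so

$$n=O(S^2\log S)=O\big(N^2\log^{2\gamma_0+1}N\big).$$

Consider a state with $m'<m$ faults. It has at most $2m'$ unclean cells, so at most $2m'$ pairs and $2m'$ groups fail to be intact. Read a truth value from each intact pair, and set the other variables arbitrarily.

By Lemma 5(ii), a clause is satisfied if its group and the pairs of all its variables are intact. Hence at most $2m'+2m'\omega<\varepsilon N'$ clauses are violated.

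We accept if some sample yields an assignment violating at most $\varepsilon N'$ clauses. This never happens for an unsatisfiable input. For a satisfiable input it happens with probability at least $1/2$. With $\gamma=\gamma_0+1$ we have $\sqrt n/\log^\gamma n=o(N)$. A sampler as in (b) would thus decide 3-SAT in randomized time $2^{o(N)}$, contradicting rETH.

**Dependence on the number of vehicles: part (c).** In *Multicolored Clique*, a graph on $\nu$ vertices is divided into $k$ classes, and we seek a clique with one vertex in each class. An algorithm with running time $g'(k)\nu^{o(k)}$, for computable $g'$, would solve 3-SAT in subexponential time (Chen et al. 2006, with the standard reduction from Clique). The reductions are deterministic, so rETH excludes randomized algorithms with this running time.

Let the columns be the vertices and the groups be the classes. For every two nonadjacent vertices $u,v$ in different classes, add a pair of rows. Forbid column $u$ in the first row and column $v$ in the second. If there are no such vertices, the instance is trivial.

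A row of this pair can be selected exactly when $u$ and $v$ are not both selected. So the table has a solution exactly when the clique exists, and $S=O(\nu^2)$.

Use the spiral layout and Corollary 7 with $m=1$. Then $mf=k+4c$ and $n=O(S^4)=O(\nu^8)$. A state without faults gives a clique, which we check before accepting. A sampler as in (c) would therefore solve Multicolored Clique in randomized time $g'(k)\nu^{o(k)}$. This completes the proof of Theorem 1. ∎

## 7 Conclusion

For every fixed rational $\lambda\in(0,1)$, the distribution targeted by $M_{\text{flow}}$ is hard to sample on planar networks with boundedly many lanes and degree at most three away from $s$ and $t$. Under rETH, no algorithm improves on the separator method by more than a polylogarithmic factor in the exponent. A traffic policy with a polynomial-time sampling guarantee must therefore restrict the networks further or change the distribution, for instance by counting each vector of edge flows once.

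These are worst-case results, and they do not contradict the pollution reductions observed on real maps. We have not optimized the constant 85, and our construction says nothing when $\lambda\Delta C$ is small.

## Appendix

### Proof of Proposition 2

If $r_e$ routes begin with the road $e$, give them the names $(e,1),\dots,(e,r_e)$. The *record* of a road is the set of triples (name, direction, position) of the routes using it. The position is the index of that road along the route, between $1$ and $n$. A road has $n^{O(C)}$ possible records.

An assignment of records describes a feasible collection of named routes exactly when the following conditions hold.

1. No record has more triples than its road has lanes.
2. The record of a road $e$ at $s$ consists of the names $(e,1),\dots,(e,r_e)$ for some $r_e\ge0$, each directed away from $s$ with position 1.
3. Every triple on a road at $t$ is directed toward $t$.
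4. At every other junction, each name is either absent from the incident roads or occurs in exactly two triples. One arrives with some position $i$, and the other leaves with position $i+1$.

These conditions are clearly necessary. Conversely, tracing any triple backward decreases its position, so it leads to the unique first triple with its name. Tracing forward is unique and ends at $t$. Condition 4 prevents a repeated junction.

Give an assignment satisfying these conditions and $\sum_e r_e=mf$ the weight

$$\frac{\lambda^{\text{total number of triples}}}{\prod_e r_e!}.$$

A state has exactly $\prod_er_e!$ namings. So sampling an assignment by weight, and listing its routes in uniformly random order, gives a sample from $\pi$.

By the planar separator theorem (Lipton and Tarjan 1979), we can find in polynomial time a tree decomposition of width $O(\sqrt n)$ for the network with $s,t$ removed. Replace each junction in each bag by its at most $\Delta$ incident roads, and give a road $st$, if present, its own bag. The bags containing any given road form a subtree, and each instance of conditions 1–4 involves roads in a single bag. The weight is a product over roads.

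Standard sum-product dynamic programming, with one extra counter for $\sum_er_e$, now uses tables of size $n^{O(C\Delta\sqrt n)}$. Their entries are rationals of polynomial bit length. Sampling downward from the root gives an exact sample in expected time $2^{O(\sqrt n\log n)}$. ∎
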